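# Subgoal Abstractions: Solving Every MDP in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Reinforcement Learning (HRL) rests on the expectation that a large Markov Decision Process (MDP) is solved faster when it is split into subtasks. Existing guarantees assume that a suitable hierarchy exists, and usually that it is given. This work proves a speed-up without either assumption, counting the cost of finding the hierarchy. We show that, for every MDP with $S$ states and every fully supported policy, $\tilde O(S/\kappa)$ subgoals reduce the effective horizon of the subtasks to $\tilde O(\kappa)$, whatever the discount factor. The subgoals are found in nearly linear time, and the trade-off is optimal up to logarithms. From this result we derive SHIP, a hierarchical planner that solves any MDP with $n$ state-action pairs and input size $N$ in $\tilde O(Nn^{13/14})$ operations, with polylogarithmic dependence on the horizon and the accuracy. On sparse MDPs this is $\tilde O(n^{27/14})$. To our knowledge, all earlier bounds for sparse long-horizon MDPs are at least quadratic, even if the matrix multiplication exponent is 2. The guarantee extends to constrained MDPs with up to $n^{4/7}$ constraints.

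## 1 Introduction

HRL studies how a decision problem can be divided into subtasks whose solutions are combined at a higher level (Sutton et al., 1999). One of its central aims is to shorten the effective horizon. Value iteration needs about $H=1/(1-\gamma)$ passes over the model, which is prohibitive when the discount factor $\gamma$ is close to one.

The theory of HRL explains what can be done once a good hierarchy is available. Wen et al. (2020) obtain savings from repeated subproblems with known exit profiles. Cipollone, Iocchi and Leonetti (2025) show that a given Realizable Abstraction yields near-optimal compositions of options, each of which solves a constrained MDP. They also give necessary conditions for such an abstraction to reduce the horizon, and they ask when HRL is more efficient than flat methods in the absence of repeated subproblems. Finding the hierarchy is a further obstacle. Jinnai et al. (2019) prove that choosing the best options for planning is NP-hard, and they note that their approximation algorithms cost more than solving the MDP. This leaves a basic question: *can a hierarchy pay for its own discovery, in an MDP about which nothing is assumed?*

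In this work, we answer yes for planning with a known model. The resulting algorithm improves on the best known worst-case running times for MDPs, including those of linear programming. Its subgoals are adapted to the current policy and are replaced as that policy improves. The hierarchy is used to compute policy updates, so it causes no loss of value.

**Summary of contributions.** We prove that every MDP has small subgoal sets that make its subtasks short, and we show how to sample them (Theorem 1). The trade-off between their size and the horizon is tight up to logarithms (Proposition 2). We then give a subquadratic algorithm for MDPs and constrained MDPs (Theorem 3). These results concern computation, and we make no claim about sample complexity.

### Related work

**Hierarchical planning.** Decomposition and aggregation methods have a long history (Bertsekas and Castañon, 1989; Dean and Lin, 1995; Hauskrecht et al., 1998). Recent work studies multi-level compression (Yang and Maggioni, 2026) and divide-and-conquer updates for deterministic dynamics (Park et al., 2026). We know of no earlier hierarchical method that improves the worst-case complexity of general MDPs.

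**Complexity of MDPs.** The table lists the main bounds, without logarithmic factors. Here $\omega\ge2$ is the matrix multiplication exponent. The last column takes $H\ge n$, with a bounded number of actions per state and of successors per action.

| Method | Time | Sparse, long horizon |
|---|---|---|
| Value iteration | $NH$ | at least $n^2$ |
| Jin et al. (2024) | $N+nH^2$ | at least $n^3$ |
| Lee and Sidford (2015) | $\sqrt S\,(N+S^2)$ | $n^{2.5}$ |
| van den Brand et al. (2021) | $nS+S^{2.5}$ | $n^{2.5}$ |
| Cohen, Lee and Song (2019) | at least $n^{\omega}$ | at least $n^\omega$ |
| **This work** | $Nn^{13/14}$ | $n^{27/14}\le n^{1.93}$ |

Subquadratic bounds were known in special cases, such as deterministic dynamics, through generalized flows (Daitch and Spielman, 2008), and programs with small separators (Dong et al., 2024). With stochastic transitions, the Newton systems of interior-point methods are no longer Laplacian. Other small extensions of network flow are already as hard as general linear programming (Ding et al., 2022).

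**Techniques.** We rely on directed Laplacian solvers (Cohen et al., 2016; 2018), standard path following (Renegar, 2001), lazy low-rank updates (Karmarkar, 1984), and regularization as an intermediate preconditioner (Frostig et al., 2015). Randomly sampled terminals, rebuilt in phases, have been used for electrical flows (Durfee et al., 2019; Gao et al., 2021). Axiotis et al. (2021) add terminals to reduce the congestion of random walks. Our load estimates use the sketches of Spielman and Srivastava (2008) and Cohen et al. (2016). The new elements are Theorem 1, which relates the Newton systems of an arbitrary MDP to policy evaluation, and the nested solver built on it.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the positive semidefinite order, $\circ$ for the entrywise product, and $e_s$ for a standard basis vector. For a vector $x$, we set $X=\operatorname{diag}(x)$. The notation $\tilde O$ hides powers of $\log(nH/(\varepsilon\delta))$, where $\varepsilon$ is the accuracy and $\delta$ the failure probability. Time is the number of arithmetic operations on real numbers, including comparisons and square roots.

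**Decision Processes.** An MDP has $S$ states, $A$ actions, transition probabilities $T(s'\mid s,a)$, rewards $R(s,a)\in[0,1]$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\mu$. Transition probabilities may sum to less than one, and the missing mass ends the episode. We set $n=SA$ and $H=1/(1-\gamma)$. Policies may be stochastic, and $V^\pi_\mu$ is the expected discounted return of $\pi$.

**Constrained MDPs.** A constrained MDP (CMDP) also has rewards $R_1,\dots,R_m$ in $[0,1]$ and limits $l_1,\dots,l_m\in[0,H]$. A policy is *$\varepsilon$-feasible* if its return under each $R_j$ is at least $l_j-\varepsilon$, and feasible if this holds with $\varepsilon=0$. It is *$\varepsilon$-optimal* if $V^\pi_\mu\ge V^*_\mu-\varepsilon$, where $V^*_\mu$ is the best return of a feasible policy. An MDP is the case $m=0$. The input size $N$ is $n$ plus the number of non-zero entries of $T,R_1,\dots,R_m$.

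**Occupancy measures.** The Bellman matrix $B\in\mathbb R^{n\times S}$ is defined by
$$(Bv)(s,a)=v(s)-\gamma\sum_{s'}T(s'\mid s,a)\,v(s').$$
A *flow* is a vector $x\in\mathbb R^n$ with $x>0$ and $B^\top x\ge0$. It defines
$$d(s)=\sum_a x(s,a),\qquad \pi(a\mid s)=\frac{x(s,a)}{d(s)},\qquad P(s,s')=\gamma\sum_a\pi(a\mid s)\,T(s'\mid s,a).$$
Since $B^\top x=(I-P)^\top d$, the flow is the unnormalized discounted occupancy of $\pi$ from the initial measure $B^\top x$. The return from that measure is $\langle R,x\rangle$.

**Policy evaluation.** By a *policy evaluation* we mean the solution of a linear system in $I-P$ or its transpose. We use the following case of the solvers for row or column diagonally dominant systems.

**Fact 1** (Cohen et al., 2016; 2018). *Let $P$ be a non-negative $S\times S$ matrix with $M$ non-zero entries and row sums at most $\gamma$. Given $b$ and $\eta,\delta\in(0,1/2)$, a vector $y$ with $\|y-(I-P)^{-1}b\|\le\eta\|b\|$ can be computed, with probability $1-\delta$, in time $(S+M)\log^{O(1)}(SH/(\eta\delta))$. The same holds for $(I-P)^\top$.*

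Evaluating a policy therefore takes nearly linear time. The difficulty lies in optimizing one.

## 3 Subgoal Abstractions

Our running example is a corridor with states $1,\dots,S$. The action *go* moves one state forward and the action *quit* ends the episode. In state $S$, both actions end it. The uniform policy from state 1 has $d(s)=(\gamma/2)^{s-1}$. A small relative change in the probability of *go* produces the same relative change in the occupancy of every later state. These effects add up along the corridor, so the decisions cannot be optimized independently. If a subtask ends at every $\kappa$-th state, they add up over only $\kappa$ states. We show that a comparable cut exists in every MDP, even when its transition graph has no small separator.

**Definition 1.** For a set of states $\mathcal G$, called *subgoals*, the *cut MDP* is obtained by ending the episode after any action taken in $\mathcal G$. Given a flow $x$ of the original MDP, let $B_{\mathcal G}$ and $P_{\mathcal G}$ be the matrices $B$ and $P$ of the cut MDP under the same policy. Let
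$$L_{\mathcal G}=\operatorname{diag}(d)\,(I-P_{\mathcal G}),\qquad\text{so that}\qquad (L_{\mathcal G}v)(s)=\sum_a x(s,a)\,(B_{\mathcal G}v)(s,a).$$

The cut MDP contains all the subtasks at once. Its subgoals play the role of the exit states in the block MDPs of Cipollone et al. (2025).

**Definition 2.** The *effective horizon* of $\mathcal G$ for the flow $x$ is the least number $h$ such that
$$\|XB_{\mathcal G}v\|\le h\,\|L_{\mathcal G}v\|\qquad\text{for all }v\in\mathbb R^S .$$

To interpret this, let $v$ be the value function of $\pi$ in the cut MDP for some state reward $r$. Then $L_{\mathcal G}v=d\circ r$, and $(B_{\mathcal G}v)(s,a)$ is $r(s)$ minus the advantage of $a$ in $s$. The usual horizon $H$ bounds the ratio of advantages to rewards in the maximum norm. The effective horizon bounds that ratio in an occupancy-weighted Euclidean norm. It can be small even when a subtask lasts for many steps.

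**Theorem 1.** *For every MDP, flow $x$, $\kappa\in[1,S]$ and $\delta\in(0,1)$, let $\Lambda=2+\ln(5S^2/\delta)$. With probability at least $1-\delta$, the function* Subgoals *of Algorithm 1 returns a set of $O(S\Lambda/\kappa)$ states whose effective horizon is at most $2\kappa\sqrt\Lambda$. It uses $O(\Lambda)$ policy evaluations and $O(N\Lambda)$ further operations.*

Neither the size nor the horizon depends on $\gamma$. The corridor shows that the trade-off cannot be improved beyond logarithms. Both proofs are in Appendix A.

**Proposition 2.** *In the corridor under the uniform policy, every set of $k$ subgoals has effective horizon at least $(S-k)/(4(k+1))$.*

**Discovering subgoals.** The *backward walk* of $x$ moves from $t$ to $s$ with probability
$$Q(t,s)=d(s)P(s,t)/d(t),$$
and stops with the remaining probability $(B^\top x)(t)/d(t)$. Given $\mathcal G$, we also stop it just before it steps onto a subgoal. Let $\rho_{\mathcal G}(s,t)$ be the probability that this stopped walk, started at $t$, visits $s$. The starting state counts as visited. The *load* of $s$ is
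$$\ell_{\mathcal G}(s)=\sum_t\rho_{\mathcal G}(s,t).$$

We prove that $2\rho_{\mathcal G}(s,t)$ bounds the influence of a reward at $t$ on the decision at $s$. This is a hitting probability, so repeated visits do not increase it. Uniformly sampled subgoals ensure that each reward influences few decisions. A second sample, drawn in proportion to the load, controls the decisions that are influenced by many rewards.

## 4 SHIP: a new hierarchical planner

We now use Theorem 1 to build SHIP (Subgoal Hierarchy for Interior Points). We describe it for $A=2$, to which Appendix B reduces the general case.

The CMDP is written as a linear program
$$\max\ \langle f,x\rangle\quad\text{subject to}\quad \hat B^\top x=b,\quad x\ge0. \tag{1}$$
For an MDP, $\hat B=B$ and $f=R$. Each constraint adds three slack variables and two columns to $\hat B$. Whenever $x$ is used as a flow, the slack variables are omitted.

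SHIP starts from the flow of the uniform policy and takes $\tilde O(\sqrt S)$ interior-point steps. The only expensive part of a step is the Newton system
$$\hat B^\top X^2\hat B\,y=\hat B^\top X(\mathbf 1-Xc), \tag{2}$$
where the cost vector $c$ follows the schedule in Lemma 6. The steps are grouped into *phases* of length $\tau$, and each phase has its own subgoals. System (2) is solved with three objects, which depend on a damping parameter $q$.

**The damped problem.** We keep a lazy copy $\bar x$ of $x$, accurate within a factor of two in each entry. Let $\hat B_{sa}$ be row $(s,a)$ of $\hat B$, written as a column, and set
$$K=\hat B^\top\bar X^2\hat B+q^2\sum_s g_sg_s^\top,\qquad g_s=\sum_a\bar x(s,a)\,\hat B_{sa}. \tag{3}$$
System (2) reduces to $\tilde O(q)$ systems in $K$.

**The subtasks.** Using the flow at the beginning of the phase, let
$$K_0=\operatorname{diag}\!\big(B_{\mathcal G}^\top X^2B_{\mathcal G}+q^2L_{\mathcal G}^\top L_{\mathcal G},\ I_{2m}\big). \tag{4}$$
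This is the damped problem of the cut MDP, without the constraints. By Theorem 1, a system in $K_0$ takes $\tilde O(\kappa/q)$ policy evaluations.

**The abstract model.** The matrices $K$ and $K_0$ differ only through the subgoals, the constraints, and the entries of $\bar x$ reset during the phase. Hence $K=K_0+W\Sigma W^\top$, where $W$ has few columns and $\Sigma$ is diagonal with entries $\pm1$. The *abstract model* is the small matrix
$$C=\Sigma+W^\top K_0^{-1}W,$$
which records how these elements interact through the subtasks. The Woodbury identity gives
$$K^{-1}=K_0^{-1}-K_0^{-1}WC^{-1}W^\top K_0^{-1}. \tag{5}$$
Thus we solve the subtasks, coordinate their solutions in the abstract model, and solve the subtasks once more.

**Algorithm 1: SHIP**

*Inputs:* a CMDP with two actions, $\varepsilon$ and $\delta$. Set $\kappa=S^{3/7}$, $q=S^{2/7}$ and $\tau=\lceil S^{2/7}\rceil$.

1. Let $x$ be the initial point of Appendix B, and set $c\gets 1/x$ entrywise.
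2. Start a phase: set $\mathcal G\gets\text{Subgoals}(x,\kappa)$ and $\bar x\gets x$, and compute $C^{-1}$.
3. Repeat $\tau$ times:
   - Solve (2) by means of (3)–(5).
   - If $c$ is the last vector of its schedule, return the policy of $x$.
   - Set $u\gets\mathbf 1-X(c+\hat By)$ and $x\gets x\circ(\mathbf 1+u)$, and advance $c$.
   - For each $i$ with $x_i/\bar x_i\notin[1/2,2]$, reset $\bar x_i\gets x_i$ and update $C^{-1}$.
4. Go to step 2.

*Function* Subgoals$(x,\kappa)$:

1. Put each state in $\mathcal G_1$ independently with probability $1/\kappa$.
2. Compute estimates $\hat\ell$ with $\ell_{\mathcal G_1}\le\hat\ell\le3\ell_{\mathcal G_1}$.
3. Put each state $s$ in $\mathcal G_2$ independently with probability $\min\{1,\hat\ell(s)/\kappa^2\}$.
4. Return $\mathcal G_1\cup\mathcal G_2$.

**Time complexity.** The abstract model has dimension $\tilde O(k)$, where $k=S/\kappa$. Damping balances the cost of building it against the cost of using it. With $q=1$, building it once would already take about $S$ policy evaluations. With $q=\kappa$, every evaluation would be accompanied by a dense $k\times k$ product. An intermediate value gives our main result.

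**Theorem 3.** *Consider any feasible CMDP with $n$ state-action pairs, input size $N$ and $m\le n^{4/7}$ constraints, and let $\varepsilon,\delta\in(0,1/2)$. With probability at least $1-\delta$, SHIP returns an $\varepsilon$-optimal and $\varepsilon$-feasible policy in time*
$$N\,n^{13/14}\,\log^{O(1)}\frac{n}{(1-\gamma)\,\varepsilon\,\delta}.$$
*In particular, every MDP can be solved in time $\tilde O(N^{27/14})$.*

For an MDP, taking $\mu$ uniform and accuracy $\varepsilon/S$ gives a policy that is $\varepsilon$-optimal from every state. The total cost is that of $\tilde O(n^{13/14})$ sweeps of value iteration, whereas value iteration needs $S$ sweeps merely to carry a reward across the corridor. Value iteration remains preferable for short horizons, and general linear programming for dense models. When the model is known, the theorem also applies to the CMDPs that realize abstract actions in Cipollone et al. (2025), within the stated limit on $m$.

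## 5 Conclusion

A hierarchy can pay for its own discovery without any assumption on the MDP. Every fully supported policy has a small set of subgoals that makes its subtasks short, and these subgoals can be sampled from its backward walk. Rebuilding them as the policy improves gives a subquadratic planner. The trade-off in Theorem 1 is tight, but we do not claim that the exponent $27/14$ is. Our abstract model is a dense matrix. Replacing it with a sparse MDP might allow a recursion over many levels and a running time closer to linear.

# Appendices

## A Properties of Subgoal Abstractions

**Proof of Theorem 1.** We use five random events, each failing with probability at most $\delta/5$: two applications of Lemma 5, the load estimation, and the size bounds for $\mathcal G_1$ and $\mathcal G_2$.

*Size.* Lemma 5 with $p\equiv1/\kappa$ gives $\sum_s\rho_{\mathcal G_1}(s,t)\le\kappa\Lambda$ for every $t$. Hence $\sum_s\ell_{\mathcal G_1}(s)\le S\kappa\Lambda$. The second-stage probabilities $p(s)=\min\{1,\hat\ell(s)/\kappa^2\}$ therefore sum to at most $3S\Lambda/\kappa$. Since $S\Lambda/\kappa\ge\Lambda$, the Chernoff bound shows that both samples have size $O(S\Lambda/\kappa)$.

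*Horizon.* Let $\mathcal G=\mathcal G_1\cup\mathcal G_2$. Adding subgoals only shortens the stopped walks, so $\rho_{\mathcal G}\le\min\{\rho_{\mathcal G_1},\rho_{\mathcal G_2}\}$. We claim that
$$\ell_{\mathcal G}(s)\le\kappa^2p(s)\quad\text{for all }s,\qquad \sum_sp(s)\,\rho_{\mathcal G}(s,t)\le\Lambda\quad\text{for all }t. \tag{6}$$
If $p(s)<1$, then $\ell_{\mathcal G}(s)\le\hat\ell(s)=\kappa^2p(s)$. If $p(s)=1$, then $s$ is a subgoal. Only the walk started at $s$ visits it, so its load is $1\le\kappa^2$. The second inequality is Lemma 5 applied to $\mathcal G_2$, conditionally on $\mathcal G_1$ and $\hat\ell$.

Now fix $v$ and let $w=L_{\mathcal G}v$. By Lemma 4, the Cauchy–Schwarz inequality and (6),
$$
\begin{aligned}
\|XB_{\mathcal G}v\|^2
&\le4\sum_s\Big(\sum_t\rho_{\mathcal G}(s,t)\,|w(t)|\Big)^2
\le4\sum_s\ell_{\mathcal G}(s)\sum_t\rho_{\mathcal G}(s,t)\,w(t)^2\\
&\le4\kappa^2\sum_tw(t)^2\sum_sp(s)\,\rho_{\mathcal G}(s,t)
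\le4\kappa^2\Lambda\,\|w\|^2 .
\end{aligned}
$$

*Load estimation.* Write $L=L_{\mathcal G_1}$ and $Z=L^{-1}$. By Lemma 4,
$$\ell_{\mathcal G_1}(s)=(Z\mathbf 1)(s)/Z(s,s).$$
One policy evaluation gives all the numerators. For the denominators, observe that
$$\frac{L+L^\top}{2}=\sum_{s\ne s'}\frac{-L(s,s')}{2}\,(e_s-e_{s'})(e_s-e_{s'})^\top+\operatorname{diag}\Big(\frac{L\mathbf 1+L^\top\mathbf 1}{2}\Big).$$
All coefficients are non-negative, since $L\mathbf 1\ge0$ and $L^\top\mathbf 1=B_{\mathcal G_1}^\top x\ge B^\top x\ge0$. So this matrix equals $Y^\top Y$ for an explicit $Y$ with $O(N)$ non-zero entries. For $z=Ze_s$, we have
$$Z(s,s)=z^\top e_s=z^\top Lz=\|YZe_s\|^2 .$$
By the Johnson–Lindenstrauss lemma, a scaled random sign matrix $J$ with $O(\Lambda)$ rows preserves these $S$ squared norms within a factor $1\pm1/4$. Each row of $JYZ$ takes one transposed evaluation. Dividing the numerators by the estimated denominators and multiplying by $3/2$ gives $\hat\ell$. ∎

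**Proof of Proposition 2.** Assume $k<S$, since otherwise there is nothing to prove. Some interval $\mathcal I$ of $j\ge(S-k)/(k+1)$ states contains no subgoal. Let $v=L_{\mathcal G}^{-1}\mathbf 1_{\mathcal I}$. For $s\in\mathcal I$,
$$v(s)=\sum_{t\in\mathcal I,\ t\ge s}\frac{(\gamma/2)^{t-s}}{d(t)}=\frac{|\{t\in\mathcal I:t\ge s\}|}{d(s)}.$$
The entry of $XB_{\mathcal G}v$ at $(s,\textit{quit})$ is $d(s)v(s)/2$. Therefore $\|XB_{\mathcal G}v\|^2\ge\frac14\sum_{i=1}^ji^2\ge j^3/12$, while $\|L_{\mathcal G}v\|^2=j$. The effective horizon is at least $j/4$. ∎

**Lemma 4.** *For any flow and any $\mathcal G$, let $Z=L_{\mathcal G}^{-1}$. For all states $s,t$,*
$$\rho_{\mathcal G}(s,t)=\frac{Z(s,t)}{Z(s,s)}\qquad\text{and}\qquad\sum_a\big|(XB_{\mathcal G}Ze_t)(s,a)\big|\le2\rho_{\mathcal G}(s,t).$$

*Proof.* Let $D=\operatorname{diag}(d)$. The stopped backward walk has transition matrix $Q_{\mathcal G}=D^{-1}P_{\mathcal G}^\top D$, and
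$$Z=(I-P_{\mathcal G})^{-1}D^{-1},\qquad Z^\top=(I-Q_{\mathcal G})^{-1}D^{-1}.$$
By the second identity, $d(s)Z(s,t)$ is the expected number of visits to $s$ by the stopped backward walk from $t$. By the strong Markov property, this equals $\rho_{\mathcal G}(s,t)\,d(s)Z(s,s)$. This proves the first claim.

By the first identity, $d(t)Z(s',t)$ is the expected number of visits to $t$ by the forward chain $P_{\mathcal G}$ from $s'$. Hence $\phi=Ze_s/Z(s,s)$ is the vector of forward probabilities of hitting $s$. It satisfies $0\le\phi\le1$ and $\phi(s)=1$. Splitting the visits to $t$ at the first visit to $s$ gives
$$Ze_t=Z(s,t)\,\phi+\psi,\qquad\psi\ge0,\quad\psi(s)=0 .$$
It follows that $(B_{\mathcal G}\phi)(s,a)\ge0$ and $(B_{\mathcal G}\psi)(s,a)\le0$ for every action $a$. Since these signs do not depend on $a$,
$$Z(s,t)\sum_ax(s,a)\,|(B_{\mathcal G}\phi)(s,a)|=Z(s,t)\,(L_{\mathcal G}\phi)(s)=\rho_{\mathcal G}(s,t),$$
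$$\sum_ax(s,a)\,|(B_{\mathcal G}\psi)(s,a)|=-(L_{\mathcal G}\psi)(s)=\rho_{\mathcal G}(s,t)-\mathbb I(s=t).$$
Adding the two lines proves the second claim. ∎

**Lemma 5.** *Let $\mathcal G$ contain each state $s$ independently with probability $p(s)$. With probability at least $1-\delta/5$, we have $\sum_sp(s)\rho_{\mathcal G}(s,t)\le\Lambda$ for all $t$.*

*Proof.* Let $\lambda=\Lambda-2$. Fix a trajectory of the backward walk from $t$, ignoring subgoals. List its distinct states other than $t$ in order of first appearance. The stopped walk visits $t$ and a prefix of this list that contains no subgoal. Call the trajectory *long* if this prefix has total $p$-weight greater than $\lambda$.

For the trajectory to be long, the shortest prefix of weight greater than $\lambda$ must avoid $\mathcal G$. This has probability at most $e^{-\lambda}$ over the choice of $\mathcal G$. Let $\beta_t(\mathcal G)$ be the probability that the walk from $t$ is long. Then $\mathbb E\sum_t\beta_t(\mathcal G)\le Se^{-\lambda}$. By Markov's inequality, all $\beta_t(\mathcal G)$ are at most $1/S$, except with probability $S^2e^{-\lambda}=\delta/5$.

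The sum in the statement is the expected weight of the set of visited states. That weight is always at most $S$, and it is at most $1+\lambda$ unless the trajectory is long. Its expectation is therefore at most $\lambda+2$. ∎

## B Time complexity of SHIP

We prove the main theorem first. Lemma 6 bounds the number of interior-point steps, Lemma 7 bounds the cost of a phase, and Lemma 8 is the iterative method used in the nested solver.

**Proof of Theorem 3.**

*Two actions.* If $\gamma<1/2$, multiply $T$ by $2\gamma$ and use discount $1/2$, which changes no value. Let $j=\max\{1,\lceil\log_2A\rceil\}$. Duplicate some actions, each at most once, to obtain $2^j$ actions. Replace each state with a binary tree of $j$ successive choices, the last of which carries the original rewards and transitions, and use discount $\gamma^{1/j}$.

Policies translate in both directions, and all returns are multiplied by $\gamma^{(j-1)/j}\in[1/2,1]$. We scale the limits by the same factor and halve $\varepsilon$. The new instance has $\Theta(n)$ states, size $O(N)$ and horizon at most $jH$. From now on, $A=2$, $S=\Theta(n)$ and $m=O(S^{4/7})$.

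*The linear program.* Let $\zeta=\varepsilon/(8SH)$. By Fact 1, one evaluation gives a flow $x_0$ of the uniform policy such that $\mu'=B^\top x_0$ satisfies
$$\mu+\tfrac{\zeta}{2}\mathbf 1\le\mu'\le\mu+2\zeta\mathbf 1 .$$
Its entries are at least $\zeta/4$. Program (1) maximizes $\langle R,x\rangle-(8H/\varepsilon)\sum_j\xi_j$ over non-negative variables, subject to
$$B^\top x=\mu',\qquad\langle R_j,x\rangle+\xi_j-\xi_j'=l_j,\qquad\xi_j+\xi_j'+\xi_j''=10H\qquad(j\le m).$$
Since $\langle R_j,x_0\rangle\in[0,2H]$, the choice $\xi_j=3H$ extends $x_0$ to a feasible point whose slack variables are all at least $2H$. This is the initial point.

The optimum of the program is at least $V^*_\mu$. Indeed, take the occupancy of an optimal feasible policy from $\mu$, add any occupancy from $\mu'-\mu$, and set all $\xi_j=0$.

The hypotheses of Lemma 6 hold for some $U=(SH/\varepsilon)^{O(1)}$ with $U\ge4/\zeta$. The variables are bounded because $\|x\|_1\le H\,\mathbf 1^\top B^\top x$ for $x\ge0$, and because of the last constraints. For the least singular value, the slack rows of $\hat By$ determine the $2m$ extra coordinates of $y$. The remaining coordinates are controlled by $\|Bv\|_\infty\ge\|v\|_\infty/H$.

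*Correctness.* By Lemma 6, every iterate satisfies
$$\mu+\tfrac{\zeta}{4}\mathbf 1\le B^\top x\le\mu+3\zeta\mathbf 1 .$$
In particular, every iterate is a flow. At the final iterate,
$$\langle R,x\rangle-\frac{8H}{\varepsilon}\sum_j\xi_j\ge V^*_\mu-\frac1U .$$
Since $\langle R,x\rangle\le2H$, this gives $\xi_j\le3\varepsilon/8$. Thus $\langle R,x\rangle\ge V^*_\mu-1/U$ and $\langle R_j,x\rangle\ge l_j-3\varepsilon/8-1/U$. These inner products are the returns of the output policy from $B^\top x$. Starting from $\mu$ instead lowers each by at most $3\zeta SH=3\varepsilon/8$. As $1/U\le\varepsilon/4$, the policy is $\varepsilon$-optimal and $\varepsilon$-feasible.

*Time.* There are $\tilde O(S^{1/2})$ steps and $\tilde O(S^{3/14})$ phases. Let $k=S^{4/7}$. By Lemma 7, the total time is
$$\tilde O\Big(S^{1/2}\big(N\kappa+qk^2\big)+S^{3/14}\big(Nk\kappa/q+k^3\big)\Big)=\tilde O\big(NS^{13/14}+S^{27/14}\big).$$
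This is $\tilde O(Nn^{13/14})$, because $S\le N$. There are $U^{O(1)}$ randomized calls, each using fresh randomness. Giving each a failure probability of $\delta/U^{O(1)}$ completes the proof. ∎

**Lemma 6.** *Consider program (1) with $\nu$ variables and a feasible point $x_0>0$. Let $U$ exceed a sufficiently large constant and each of*
$$\nu,\quad\|\hat B\|,\quad1/\sigma_{\min}(\hat B),\quad\|f\|,\quad\|1/x_0\|,\quad\sup\{\|x\|:x\ge0,\ \|\hat B^\top x-b\|\le1\}.$$
*With $\alpha=1/(16\sqrt\nu)$, use the following schedule of $O(\sqrt\nu\log U)$ costs. Start from $c=1/x_0$, and multiply it by $1-\alpha$ until $\|c\|\le1/(16U)$. Then switch to $c=-tf$ with $t=1/(16U^2)$, and multiply $t$ by $1+\alpha$ until $t\ge4U^2$.*

*Suppose that (2) is always solved with error at most $U^{-20}$. Then, in every step of Algorithm 1, $\|u\|\le1/4$, $\|\hat B^\top x-b\|\le U^{-10}$, and the entries of $x$ lie in $[U^{-6},U]$. The final objective is at least the optimum minus $1/U$.*

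*Proof.* We maintain the invariant
$$\min_y\|\mathbf 1-X(c+\hat By)\|\le1/5 .$$
Initially the minimum is zero. System (2) is the normal equation of this minimization, so the exact residual $u^*$ satisfies $\hat B^\top Xu^*=0$. The computed residual has $\|u-u^*\|\le U^{-18}$, and hence $\|u\|\le1/4$. The step $x^+=x\circ(\mathbf 1+u)$ preserves positivity and changes $\hat B^\top x$ by at most $U^{-16}$. The total drift stays below $U^{-10}$, which also gives $\|x^+\|\le U$.

Let $\sigma=c+\hat By$. From $X\sigma=\mathbf 1-u$ we obtain
$$\mathbf 1-X^+\sigma=u\circ u,\qquad\|u\circ u\|\le1/16 .$$
When $c$ is multiplied by $1\pm\alpha$, we scale $y$ in the same way. The new residual is at most $\alpha\sqrt\nu+(1+\alpha)/16<1/5$. At the switch, both costs have norm at most $1/(16U)$, so the new residual is at most $1/16+1/8<1/5$. This proves the invariant.

In every step, $\sigma>0$ and $\langle x,\sigma\rangle\le2U$. For any feasible $x'$,
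$$0\le\langle x',\sigma\rangle=\langle x,\sigma\rangle+\langle x'-x,c\rangle+\langle b-\hat B^\top x,y\rangle. \tag{7}$$
We have $\|c\|\le8U^3$ and $\|y\|\le U(\|\sigma\|+\|c\|)$. Taking $x'=x_0$ in (7) gives
$$\|\sigma\|/U\le2U+16U^4+U^{-9}\big(\|\sigma\|+8U^3\big).$$
Thus $\|\sigma\|=O(U^5)$ and $\|y\|=O(U^6)$. Since $x_i\sigma_i\ge3/4$, the entries of both $x$ and $x^+$ are at least $U^{-6}$. Finally, applying (7) to an optimal $x'$ in the last step gives $t\langle f,x'-x\rangle\le2U+1$, with $t\ge4U^2$. ∎

**Lemma 7.** *Let $k=S^{4/7}$. In a phase in which no randomized call fails, building and updating the hierarchy takes $\tilde O(Nk\kappa/q+k^3)$ time in total. Each Newton system is solved with error $U^{-20}$ in time $\tilde O(N\kappa+qk^2)$.*

*Proof.* We first count operations and then account for inexact solves. Products with $K$, $K_0$ and the Newton matrix take $O(N)$ time, because all three are kept as sums of products of sparse matrices.

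*Systems in $K_0$.* By Theorem 1, $|\mathcal G|=\tilde O(k)$ and the effective horizon is $h=\tilde O(\kappa)$. The first block of $K_0$ lies between $q^2L_{\mathcal G}^\top L_{\mathcal G}$ and $(q^2+h^2)L_{\mathcal G}^\top L_{\mathcal G}$. A system in $L_{\mathcal G}^\top L_{\mathcal G}$ takes two policy evaluations. By Lemma 8 and Fact 1, a system in $K_0$ takes $\tilde O(N\kappa/q)$ time.

*Number of resets.* For $|u_i|\le1/4$, we have $|\ln(1+u_i)|\le\frac43|u_i|$. A reset of $\bar x_i$ therefore requires $\sum|u_i|\ge1/2$ over the steps since $\bar x_i$ was last assigned. There are at most $\tau$ such steps, so $\sum u_i^2\ge1/(4\tau)$ over them. The sum of $\|u\|^2$ over the phase is at most $\tau/16$. Hence there are at most $\tau^2/4=O(k)$ resets.

*The columns of $W$.* They have three sources.

1. At the start of the phase, the $S\times S$ block of $K$ is $K_1=B^\top X^2B+q^2L_\emptyset^\top L_\emptyset$. It differs from the first block of $K_0$ by three positive and three negative rank-one terms for each subgoal.

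2. At that time, $\Delta=K-\operatorname{diag}(K_1,I_{2m})$ is symmetric and its $S\times S$ block is zero. Let $\Pi$ project onto the $2m$ extra coordinates, and set $w_j=(I-\Pi/2)\Delta e_j$ for each of them. Then
$$\Delta=\sum_j\big(w_je_j^\top+e_jw_j^\top\big)=\tfrac12\sum_j\big[(w_j+e_j)(w_j+e_j)^\top-(w_j-e_j)(w_j-e_j)^\top\big].$$

3. By (3), each reset adds at most two positive and two negative rank-one terms.

So $W$ has $\tilde O(k)$ columns. Each column of the first or third kind is a combination of at most two rows of $B$, $B_{\mathcal G}$ or $\hat B$. The columns of the second kind are handled together by one product with $\Delta$. Products with $W$ and $W^\top$ therefore take $\tilde O(N)$ time.

*The abstract model.* We append the columns one at a time. In the initial batch, and in each reset, the positive terms come first. Every intermediate matrix $K'=K_0+W\Sigma W^\top$ then dominates either the matrix before the batch or the matrix after it, so it is positive definite. The corresponding abstract model is invertible, with
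$$C^{-1}=\Sigma-\Sigma W^\top K'^{-1}W\Sigma. \tag{8}$$
Appending a column adds one row and one column to $C$. They are obtained from one system in $K_0$ and one product with $W^\top$. The block inverse formula then updates $C^{-1}$ in time $\tilde O(k^2)$. The total is $\tilde O(Nk\kappa/q+k^3)$.

*Newton systems.* Let $\Gamma=\hat B^\top X^2\hat B$ and $\bar\Gamma=\hat B^\top\bar X^2\hat B$. The lazy updates ensure $\Gamma/4\preceq\bar\Gamma\preceq4\Gamma$. Since there are two actions, Cauchy–Schwarz gives $\sum_sg_sg_s^\top\preceq2\bar\Gamma$. This does not require $\bar x$ to be a flow. Hence
$$\Gamma\preceq4K\preceq16(1+2q^2)\,\Gamma .$$
By Lemma 8, system (2) takes $\tilde O(q)$ systems in $K$. By (5), each of these costs $\tilde O(N\kappa/q+k^2)$.

*Accuracy.* By Lemma 6, applied up to the current step, all entries of $x$ and $\bar x$ lie in $[U^{-6},U]$. Therefore $L_{\mathcal G}$, $K_0$, every $K'$, $\Gamma$ and their inverses have norm $U^{O(1)}$, and so do $W$ and the right-hand side of (2). By (8), the same holds for the inverse of every leading principal submatrix of $C$.

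We compute each entry of $C$ once, approximately, and maintain the exact inverse of the stored matrix. Errors thus do not compound over the updates. If the entrywise error $\eta$ is below a fixed negative power of $U$, all stored leading submatrices are invertible, and their inverses have error $U^{O(1)}\eta$.

There are three nested reductions: from $\Gamma$ to $K$, from $K$ to $K_0$, and from $K_0$ to policy evaluation. By Lemma 8 and the preceding paragraph, each multiplies the error by at most $U^{O(1)}$. It is therefore enough to use Fact 1 with $\eta=U^{-O(1)}$, which costs only logarithmic factors. This accuracy also suffices in Subgoals, where the numerator and denominator of the load of $s$ are both at least $1/d(s)\ge1/(2U)$. ∎

### Other lemmas

The last lemma is the heavy-ball method of Polyak (1964). We include its proof to make the tolerance to errors explicit.

**Lemma 8.** *Let $F$ and $G$ be positive definite, with $G/\chi\preceq F\preceq G$. Suppose that $\chi$ and the norms of both matrices and their inverses are $U^{O(1)}$. Then $F^{-1}w$ can be computed with error $\eta\|w\|$ in $O(\sqrt\chi\log(U/\eta))$ iterations. Each iteration uses one product with $F$ and one solve in $G$ with relative error $\eta/U^{O(1)}$.*

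*Proof.* Let $\theta=1-\chi^{-1/2}$, set $y_{-1}=y_0=0$, and iterate
$$y_{j+1}=y_j+G^{-1}(w-Fy_j)+\theta^2(y_j-y_{j-1})+\epsilon_j,$$
where $\epsilon_j$ is the error of the solve. The matrix $G^{-1}F$ is self-adjoint for the inner product defined by $G$, and its eigenvalues $\lambda$ lie in $[1/\chi,1]$. Along an eigenvector, the error follows a recurrence with characteristic polynomial
$$z^2-(1+\theta^2-\lambda)z+\theta^2 .$$
Since $(1-\theta)^2\le\lambda\le(1+\theta)^2$, both roots $z_1,z_2$ have modulus $\theta$. The response to a unit perturbation after $j$ steps is $\sum_{i=0}^jz_1^iz_2^{j-i}$, whose modulus is at most $(j+1)\theta^j$. These bounds sum to $\chi$. Writing $\|y\|_G^2=y^\top Gy$, we obtain
$$\|y_j-F^{-1}w\|_G\le(2j+1)\,\theta^j\,\|F^{-1}w\|_G+\chi\max_{i<j}\|\epsilon_i\|_G .$$
By induction, all residuals $w-Fy_j$ have norm at most $U^{O(1)}\|w\|$. The stated accuracy and number of iterations then make both terms small enough. ∎
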